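# Sharp Thresholds for Learning Latent Tree Graphical Models with Loops among the Observed Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent tree model, observed variables interact only through hidden ones. We add unknown pairwise interactions among the observed variables, which creates loops and unbounded treewidth. The observed variables are binary leaves, each node has at most $b$ children, and each tree edge has a positive table with Birkhoff coefficient at most $\tau$. The added interactions have total strength at most $\lambda$ at each leaf. No rank condition is imposed.

For $b\tau<1$, a known tree and bounded conditional log-odds, we give a polynomial-time algorithm that outputs, in unnormalized form, a distribution with small relative error on every configuration. For $b\tau>1$ this accuracy requires $\exp(n^{\Omega(1)})$ samples, even without loops.

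For total variation distance, on trees with all leaves at one depth and a bounded number of hidden states, a second threshold appears at $\lambda_c=(1-b\tau^2)_+/(1-\tau^2)$. Quasi-polynomial time suffices when $\lambda<\lambda_c$. When $b\tau>1$ and $\lambda>\lambda_c$, learning even an unnormalized density is hard with eight hidden states, assuming weak pseudorandom functions in $\mathsf{NC}^1$.

## 1 Introduction

Latent tree models are among the few latent variable models that can be learned with guarantees. They owe this to the assumption that observations are independent given the hidden variables. In applications the assumption is rarely exact: two stocks may be linked by a supply contract as well as by a sector, and two genes may regulate each other as well as share a pathway. Every such link closes a loop.

Mossel & Roch (2006) learned latent trees with invertible conditional probability tables (CPTs), and showed that singular tables can encode noisy parity. Building on Hsu et al. (2009), Parikh et al. (2011) estimated the observed distribution directly from small marginals, without recovering the CPTs. They evaluated their estimate by relative error and by conditional queries, and left loopy models as an open direction.

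Later work handles loops under further structure. Parikh et al. (2012) need small treewidth and rank conditions. Anandkumar & Valluvan (2013) need large girth, nonsingular edges and correlation decay. Chandrasekaran et al. (2012) treat Gaussian models, Bresler et al. (2019) treat ferromagnets with bounded Markov blankets, and Goel et al. (2020) treat restricted Boltzmann machines, whose hidden variables do not interact. Moitra et al. (2021) learn high-temperature fields with hidden nodes in earthmover distance. General hidden graphs can simulate circuits (Bogdanov et al., 2008), whereas fully observed Ising models of bounded width are learnable at every temperature (Klivans & Meka, 2017). These results do not say how much direct dependence a latent tree can tolerate.

In this paper we answer that question for trees with positive tables and binary observations. Let $b$ be the branching, $\tau$ the strength of the tree edges and $\lambda$ the strength of the loops, and put

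$$\lambda_c=\frac{\max(1-b\tau^2,\,0)}{1-\tau^2}. \tag{1}$$

| Region | Relative error on all configurations | Total variation |
|---|---|---|
| $b\tau<1$, any fixed $\lambda$ | polynomial time (Theorem 1) | polynomial time (Theorem 1) |
| $b\tau>1$, $\lambda<\lambda_c$ | $\exp(n^{\Omega(1)})$ samples (Theorem 2) | quasi-polynomial time (Theorem 4) |
| $b\tau>1$, $\lambda>\lambda_c$ | $\exp(n^{\Omega(1)})$ samples (Theorem 2) | cryptographically hard (Theorem 3) |

Theorem 1 assumes a known tree and bounded conditional log-odds, and it outputs an unnormalized density. Theorem 4 assumes that all leaves have the same depth and that the number of hidden states is bounded. Both lower bounds hold under all these restrictions, with eight hidden states.

The line $b\tau=1$ is the uniqueness threshold of the tree. Below it the loops may be strong, and the observed distribution may have exponentially many separated modes. Local conditional probabilities are then accurate only near the data, and the difficulty is to extend them to all configurations. The line $b\tau^2=1$, where $\lambda_c$ reaches zero, is the Kesten–Stigum threshold. Above it, loops of any fixed positive strength make learning hard, although exact inference over the hidden variables still takes linear time.

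We borrow several tools. Section 4 follows the interpolation method of Barvinok (2016) and Patel & Regts (2017). The lower bounds use majority restoration (von Neumann, 1956) and the cryptographic hardness of learning formulas (Kearns & Valiant, 1994). Moitra et al. (2020) showed that belief propagation can be $\mathsf{NC}^1$-hard, and Risteski & Vuong (2026) obtained a computational phase transition for the different task of learning to sample from Ising models. The ingredients of Theorem 4 are credited in the appendix.

## 2 Contraction and Extrapolation

We first collect two analytic facts. Throughout, $C$ and $c$ are positive constants that depend only on the fixed parameters of the statement at hand. They may change from line to line.

For a complex function $R$, let $\operatorname{osc}R=\max_{a,a'}|R(a)-R(a')|$. If two distributions satisfy $\operatorname{osc}\log(\mu/\mu')\le\omega$, their total variation distance is at most $\tanh(\omega/4)$. This is the estimate behind the contraction theorem of Birkhoff (1957). Coupling the two distributions gives

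$$|\mathbb E_\mu R-\mathbb E_{\mu'}R|\le\tanh(\omega/4)\operatorname{osc}R. \tag{2}$$

The second fact recovers the value of an analytic function at $1$ from its Taylor coefficients at $0$.

**Lemma 1** (Barvinok, 2016). *Fix $\delta\in(0,1)$. For every $t\ge1$ there are explicit real weights $w_0=1,w_1,\dots,w_t$, of size at most $C^t$, with the following property. If $F$ is analytic and bounded by $M$ within distance $\delta$ of $[0,1]$, and has Taylor coefficients $F_j$ at $0$, then*

$$\Big|F(1)-\sum_{j\le t}w_jF_j\Big|\le CMe^{-ct}.$$

*Proof.* Let $\varphi(\zeta)=\log(1-\alpha\zeta)/\log(1-\alpha)$. It fixes $0$ and $1$. For $\alpha$ close to $1$, it maps a closed disc of some radius $\rho>1$ into the $\delta$-neighborhood of $[0,1]$. By Cauchy's estimate, the degree-$t$ Taylor polynomial of $F\circ\varphi$ has error at most $CM\rho^{-t}$ at $1$. Its value there is $\sum_j w_jF_j$, where $w_j$ is the sum of the coefficients of $\varphi^j$ up to degree $t$. Since $|\varphi|\le2$, we have $|w_j|\le(t+1)2^j$. ∎

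## 3 Latent Tree Models with Loops

Consider a rooted tree with $n$ nodes, each with at most $b\ge2$ children. The leaves carry observed variables $X_1,\dots,X_O\in\{\pm1\}$. The other nodes carry hidden variables with at most $S_H$ states. We write $\sigma_v$ for the state of node $v$, and call the tree *leveled* if all leaves have the same depth. The observed distribution is

$$\mathbb P[x]\ \propto\ Z(x)\exp\Big(\sum_{i<j}K_{ij}x_ix_j+\sum_i\alpha_ix_i\Big),\qquad Z(x)=\sum_{\text{hidden states}}\ \prod_{v\text{ hidden}}\pi_v(\sigma_v)\prod_{uv}e^{J_{uv}(\sigma_u,\sigma_v)}. \tag{3}$$

The last product runs over tree edges, and the node potentials $\pi_v$ are arbitrary positive functions. The case $K=0$ is an ordinary latent tree model with positive CPTs.

**Tree edges.** The Birkhoff coefficient of an edge $e$ is $\tau_e=\tanh(\omega_e/4)$, where

$$\omega_e=\max_{a,a'}\operatorname{osc}\big(J_e(a,\cdot)-J_e(a',\cdot)\big).$$

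We assume $\tau_e\le\tau<1$. The tables may have any rank. An *Ising edge with correlation $\theta$* has potential $1+\theta\sigma\sigma'$ on $\{\pm1\}^2$, and its coefficient is $|\theta|$. By moving one-variable terms into $\pi$ and $\alpha$, we may assume $|J_e|\le\omega:=4\operatorname{artanh}\tau$.

**Loops.** The symmetric matrix $K$ is unknown and may be dense. It has zero diagonal and satisfies $\sum_j|K_{ij}|\le\lambda$ for all $i$.

**Log-odds.** Let $h_i(x)$ be the conditional log-odds of $X_i=1$ given the other observed values. It does not depend on $x_i$. In Section 5 we assume $|h_i|\le\Lambda$ for a constant $\Lambda$. This holds whenever $\lambda$ and the $\alpha_i$ are bounded.

**Learning.** A learner receives i.i.d. samples of $X$. It outputs a circuit that computes a nonnegative function proportional to a distribution $\widehat{\mathbb P}$, and it must succeed with probability at least $0.9$. We do not ask for the normalizing constant, which is hard to approximate even for known, fully observed models (Sly & Sun, 2014).

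The learner has *relative error* $\epsilon$ if $|\widehat{\mathbb P}[x]-\mathbb P[x]|\le\epsilon\,\mathbb P[x]$ for every $x$. This implies total variation error at most $\epsilon$. For $\epsilon\le1/2$ it also gives relative error $O(\epsilon)$ for every conditional probability, however unlikely the evidence.

## 4 Cluster Representation

In this section and the next, $b\tau<1$. Fix a leaf $i$ and root the tree at $i$. Every node still has at most $b$ children. A *cluster* is a connected set of edges containing $i$, possibly empty, and its size is its number of edges. There are at most $C^t$ clusters of size at most $t$.

**Messages.** The message from a node $v$ to its parent $u$ is

$$M_v(a)=\sum_{s}e^{J_{uv}(a,s)}\pi_v(s)\prod_{w\text{ child of }v}M_w(s), \tag{4}$$

where $\pi_v$ is the point mass at $x_v$ if $v$ is observed. If $v$ is the neighbor of $i$, then

$$h_i(x)=2\alpha_i+2\sum_jK_{ij}x_j+g_i(x),\qquad g_i(x)=\log\frac{M_v(+1)}{M_v(-1)}. \tag{5}$$

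**Lemma 2.** *For every $t\ge1$ there is a function $g_{i,t}$ with $\max_x|g_i-g_{i,t}|\le Ce^{-ct}$ that is a sum of terms, each depending only on the leaves other than $i$ of one cluster of size at most $t$. The constants depend only on $b$ and $\tau$.*

*Proof.* Replace every $J_e$ by $\zeta J_e$, and write $M_v^\zeta$ and $g_i^\zeta$ for the results. Choose $\rho>0$ and then $\delta>0$ so small that $\xi=b\rho+\delta\omega$ satisfies

$$\xi\le1/4,\qquad b\tau\rho+2\delta\omega+4\xi^2\le\rho.$$

This is possible because $b\tau<1$.

Fix $\zeta_0\in[0,1]$ and let $|\zeta-\zeta_0|<\delta$. We claim that $M_v^\zeta(a)/M_v^{\zeta_0}(a)$ equals $e^{r_v(a)}$ times a nonzero factor independent of $a$. Here $r_v$ is analytic in $\zeta$, is real for real $\zeta$, and has $\operatorname{osc}r_v\le\rho$.

Assume the claim for the children of $v$. Let $R$ be the sum of their functions $r_w$, shifted to vanish at one state. Then $|R|$ and $\operatorname{osc}R$ are at most $b\rho$. Let $\mu_a$ be the distribution on $s$ proportional to the summand of (4) at $\zeta_0$. We can take

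$$r_v(a)=\log\mathbb E_{\mu_a}e^{Y_a},\qquad Y_a(s)=(\zeta-\zeta_0)J_{uv}(a,s)+R(s).$$

Since $|Y_a|\le\xi\le1/4$, the logarithm is well defined and $|r_v(a)-\mathbb E_{\mu_a}Y_a|\le2\xi^2$. Also $\operatorname{osc}\log(\mu_a/\mu_{a'})\le\omega$. By (2),

$$\operatorname{osc}r_v\le\tau b\rho+2\delta\omega+4\xi^2\le\rho,$$

which proves the claim.

The resulting local definitions of $g_i^\zeta$ agree on the real axis. Hence $g_i^\zeta(x)$ is analytic and bounded by $2\omega+\rho$ within distance $\delta$ of $[0,1]$, for every $x$. Let $g_{i,t}$ be the approximation supplied by Lemma 1.

To identify the Taylor coefficients, give each edge its own parameter $\zeta_e$. The coefficient of a monomial supported on an edge set $S$ is unchanged if all other parameters are set to zero. After this, $g_i$ depends only on the parameters and leaves in the component of $i$. So the coefficient vanishes unless $S$ is a cluster, and it depends only on the leaves of $S$. A monomial of degree at most $t$ has $|S|\le t$. ∎

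## 5 Learning Algorithm

Lemma 2 lets us fit $h_i$ by logistic regression, but the fit is accurate only on average under $\mathbb P$. Comparing two modes of $\mathbb P$ requires $h_i$ along a path between them, where there are no samples. A direct conversion from average error to uniform error loses a factor $C^t$, which can outweigh the gain $e^{-ct}$. We instead express $h_i$ at an arbitrary point through its values near one typical point.

### 5.1 Observable Representation

Fix a configuration $z$. Let $z^{\oplus A}$ be $z$ with the coordinates in $A$ flipped. For a cluster $S$, let $x[S]$ agree with $x$ on the leaves of $S$ and with $z$ elsewhere.

**Lemma 3.** *There are weights $\beta_S$ on the clusters of size at most $t$, computable from the tree, $b$ and $\tau$, with $\sum_S|\beta_S|\le C^t$, such that for all $x$ and $z$ the value $h_i(x)$ is within $Cne^{-ct}$ of*

$$\sum_S\beta_S\,h_i(x[S])+\sum_{j:\,x_j\ne z_j}\Big(1-\sum_{S\ni j}\beta_S\Big)\big(h_i(z^{\oplus j})-h_i(z)\big). \tag{6}$$

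*Proof.* Open each edge independently with probability $p$, and let $\mathbf S$ be the open cluster of $i$. Write $\partial S$ for the edges outside $S$ that touch $S$ or $i$. Define

$$u(p)=\mathbb E\,g_i(x[\mathbf S])=\sum_Sp^{|S|}(1-p)^{|\partial S|}g_i(x[S]),$$

so that $u(1)=g_i(x)$. Define $u_t$ in the same way from $g_{i,t}$.

On a tree, whether a leaf of a cluster $S'$ lies in $\mathbf S$ depends only on the edges of $S'$. So $u_t$ is a polynomial of degree at most $t$. By Lemma 2, $|u-u_t|\le Ce^{-ct}$ on $[0,1]$.

By Bernstein's inequality, a polynomial of degree $t$ bounded by $1$ on $[0,1]$ is bounded by $\rho^t$ inside the Bernstein ellipse with parameter $\rho$. Take $\rho=e^{c/2}$ and sum the differences $u_{t+1}-u_t$. This shows that $u$ is bounded by a constant on a fixed neighborhood of $[0,1]$.

Apply Lemma 1 to $u$, and set

$$\beta_S=\sum_{j\le t}w_j\cdot\big(\text{coefficient of }p^j\text{ in }p^{|S|}(1-p)^{|\partial S|}\big).$$

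These weights vanish for $|S|>t$ and sum to $w_0=1$. Since $|\partial S|\le(b+1)(t+1)$ for $|S|\le t$, their absolute sum is at most $C^t$. Writing $\mathcal Eg(x)=\sum_S\beta_Sg(x[S])$, we obtain $|g_i-\mathcal Eg_i|\le Ce^{-ct}$ everywhere.

It remains to handle the affine part $\ell$ of (5). The function $\ell-\mathcal E\ell$ is affine and vanishes at $z$. Its value at $x$ is therefore the sum of its values at $z^{\oplus j}$ over all $j$ with $x_j\ne z_j$. The same identity holds for $h_i-\mathcal Eh_i$ up to an error $(n+1)Ce^{-ct}$. Finally, $(h_i-\mathcal Eh_i)(z^{\oplus j})$ is the $j$th term of the second sum in (6). ∎

Formula (6) involves only conditional probabilities of observed variables. In particular, it does not require separating the loops from the tree.

### 5.2 Algorithm

Let $\mathcal A_i(t)$ consist of all sets of leaves that avoid $i$ and are either singletons or contained in a cluster of size at most $t$. Write $x^A=\prod_{j\in A}x_j$.

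**Algorithm 1**

**In:** the tree, $N+1$ samples, and sizes $t\le t'$.
**Out:** a function $\widehat H$, defining $\widehat{\mathbb P}\propto e^{\widehat H}$.

1. For each leaf $i$, use the first $N$ samples to fit a logistic regression of $X_i$ on the features $X^A$, $A\in\mathcal A_i(t')$. Use averaged projected stochastic gradient descent on the Euclidean ball of radius $\Lambda+1$. Clip the fitted log-odds to $[-\Lambda,\Lambda]$ to obtain $\hat h_i$.
2. Let $z$ be the last sample. Define $\tilde h_i$ by (6), with clusters of size at most $t$ and with $\hat h_i$ in place of $h_i$.
3. Return
$$\widehat H(x)=\sum_i\frac{x_i-z_i}{2}\ \tilde h_i(x_1,\dots,x_{i-1},z_i,\dots,z_O).$$

The only optimization is the convex problem in step 1.

### 5.3 Sample Complexity

**Theorem 1.** *Fix $b$, $\tau$ and $\Lambda$ with $b\tau<1$, and let $0<\epsilon<1$. For every model (3) on a known tree with $|h_i|\le\Lambda$, Algorithm 1 with suitable $t,t'=O(\log(n/\epsilon))$ achieves relative error $\epsilon$ using $(n/\epsilon)^{C}$ samples and time. The constant $C$ does not depend on the number of hidden states or on the shape of the tree.*

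*Proof.* There are $q\le n+C^{t'}$ features. By Lemma 2 and (5), some combination $h^*$ of them is uniformly within $Ce^{-ct'}$ of $h_i$. For large $t'$ it is bounded by $\Lambda+1$, so by Parseval's identity its coefficients lie in the ball of step 1.

The logistic loss is convex and $\sqrt q$-Lipschitz in the coefficients. The expected loss of the fit therefore exceeds that of $h^*$ by at most $C\sqrt{q/N}$ (Zinkevich, 2003). The excess loss over $h_i$ is a mean Kullback–Leibler divergence. Pinsker's inequality and clipping give

$$\mathbb E\,|\hat h_i(X)-h_i(X)|\le\delta:=C\big(e^{-ct'}+\sqrt{q/N}\big)^{1/2}$$

for a fresh sample $X$.

Step 2 uses $\hat h_i$ only at the points $z^{\oplus A}$ with $A\in\mathcal A_i(t)$. Each such point has a distribution with density at most $e^{\Lambda t}$ relative to $\mathbb P$. Let $E$ be the sum of $|\hat h_i-h_i|$ over all these points and all $i$. Then $\mathbb E E\le n^2C^t\delta$.

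With $h_i$ in place of $\tilde h_i$, the sum in step 3 telescopes to $\log(\mathbb P[x]/\mathbb P[z])$. Lemma 3 therefore gives

$$\max_x\Big|\widehat H(x)-\log\frac{\mathbb P[x]}{\mathbb P[z]}\Big|\le Cn^2e^{-ct}+n^2C^tE.$$

First choose $t=O(\log(n/\epsilon))$ so that the first term is at most $\epsilon/8$. Then choose $t'=O(\log(n/\epsilon))$ and $N=(n/\epsilon)^{O(1)}$ so that the second has mean at most $\epsilon/80$. With probability at least $0.9$ the total is at most $\epsilon/4$. In that event $e^{-\epsilon/2}\le\widehat{\mathbb P}[x]/\mathbb P[x]\le e^{\epsilon/2}$ for all $x$. ∎

## 6 Beyond the Uniqueness Threshold

In Sections 6.1–6.3 we assume $b\tau>1$. The tree can then amplify a signal on which many leaves agree. Combined with weak logical gates, this lets belief propagation compute reliably.

### 6.1 Gates

In this section we average over hidden states instead of summing. For a subtree with a binary root, write its weight, given root state $\sigma$ and leaves $x$, as $Z(x)(1+m(x)\sigma)$. We call $m$ its *signal*. An observed leaf has signal $x_i$.

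A node joined by Ising edges with correlation $\theta$ to $b$ children of signal $m$ has signal

$$\Phi_\theta(m)=\tanh\big(b\operatorname{artanh}(\theta m)\big).$$

For $b\theta>1$ this map has a unique positive fixed point $a_\theta$. It attracts all of $(0,1]$ and increases with $\theta$.

Let $G$ be either $y_1y_2y_3$ or $\operatorname{Maj}(y)=(y_1+y_2+y_3-y_1y_2y_3)/2$.

**Lemma 4.** *For $0<a<a_\tau$ there is a fixed leveled tree, called a block, with branching at most $b$, coefficients at most $\tau$ and at most eight states per node. Its root and its $B$ bottom nodes are binary, and the bottom nodes are grouped into triples $T$. Attach subtrees with data $(Z_k,m_k)$ at the bottom nodes and put $y_T=G(m_T/a)$. Then the root has*

$$m=\Psi(y),\qquad Z=\Xi(y)\prod_kZ_k,$$

*where $\Psi$ is smooth and odd with $\Psi(1,\dots,1)=a$, and $\Xi$ is smooth, positive and even.*

*Proof.* We first build a gate for one triple. Take a node $v$ with two children $v',v''$, all with state space $\{\pm1\}^3$ and constant node potentials. Join inputs $1,2$ to $v'$ and input $3$ to $v''$, using the potential $1+\tau\sigma_k\sigma'$ for input $k$. Here $\sigma$ is the parent's state and $\sigma'$ the child's. Join $v'$ and $v''$ to $v$ by $1+\delta\sum_{A\ne\emptyset}\sigma^A\sigma'^A$, for small $\delta>0$.

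Apart from the factors $Z_k$, the weight at $v$ is

$$\big[1+\delta\big((1+\tau m_1\sigma_1)(1+\tau m_2\sigma_2)-1\big)\big]\,(1+\delta\tau m_3\sigma_3)=\sum_Ac_Am^A\sigma^A,$$

with $c_\emptyset=1$ and all $c_A>0$.

Choose $d_A$ so that $\sum_{A\neq\emptyset}d_Ac_Am^A=G(m/a)$. Join $v$ to a binary parent by the potential $1+\gamma\sigma\sum_{A\ne\emptyset}d_A\sigma'^A$. For small $\delta$ and $\gamma>0$, all these potentials are positive and have coefficient at most $\tau$. The parent has signal $\gamma G(m/a)$ and $Z=Z_1Z_2Z_3$.

Now choose $\ell$ with $\Phi_\tau^\ell(\gamma)>a$. By continuity, $\Phi_\theta^\ell(\gamma)=a$ for some $\theta<\tau$. Place a gate at each bottom node of a complete $b$-ary Ising tree of height $\ell$ with correlation $\theta$. The symmetries of $\Psi$ and $\Xi$ follow by flipping all spins of this Ising tree. ∎

**Stacking.** Start from a subtree $\mathcal T_0$, and let $\mathcal T_{\ell+1}$ be a block placed on $B$ copies of $\mathcal T_\ell$. For a real number $\phi$, let $\nu_\ell$ be the distribution proportional to $Z(x)e^{\phi\sum_ix_i}$ on the leaves of $\mathcal T_\ell$. Since $\Xi$ is bounded above and below, $\nu_{\ell+1}\le C\nu_\ell^{\otimes B}$.

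Put $m^\circ=0$ for the product gate and $m^\circ=a$ for the majority gate. In both cases $G$ is multilinear and has zero gradient at $(m^\circ,m^\circ,m^\circ)/a$. Hence

$$|\Psi(y)-m^\circ|\le C\sum_{k\ne k'}|m_k-m^\circ|\,|m_{k'}-m^\circ|.$$

It follows that $e_\ell=\mathbb E_{\nu_\ell}|m-m^\circ|$ satisfies $e_{\ell+1}\le C_0e_\ell^2$, with $C_0\ge1$ independent of $\mathcal T_0$ and $\phi$. Therefore

$$e_0\le\frac1{2C_0}\quad\Longrightarrow\quad e_\ell\le2^{-2^\ell}, \tag{7}$$

while $\mathcal T_\ell$ has only $O(B^\ell)$ nodes.

### 6.2 Relative Error

**Theorem 2.** *Let $b\tau>1$. There are $\epsilon_0,c>0$ such that, for infinitely many $n$, any estimator with relative error $\epsilon_0$ needs $\exp(n^c)$ samples. This holds on a known leveled tree with $K=0$, $S_H=8$ and $|h_i|\le2\operatorname{artanh}\tau$.*

*Proof.* Choose $\theta$ with $1/b<\theta<\min(\tau,1/\sqrt b)$. Put $a=\tau a_\theta$ and use product gates. Let $\mathcal T_0$ be a complete Ising tree of height $k$ with correlation $\theta$, topped by one edge with correlation $a/\Phi_\theta^k(1)\le\tau$. On the all-plus configuration its signal is exactly $a$, and so is the signal of every $\mathcal T_\ell$.

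Take $\phi=0$. Since $b\theta^2<1$, the posterior mean of the root of the Ising tree tends to zero in $L^1$ as $k\to\infty$ (Evans et al., 2000). So (7) applies for a large fixed $k$.

Give the root of $\mathcal T_\ell$ the potential $1\pm\sigma/2$. The signal has mean zero by symmetry, so the two resulting distributions are $\mathbb P_\pm=\nu_\ell\,(1\pm m/2)$. Their total variation distance is at most $2^{-2^\ell}$. Their ratio on the all-plus configuration is $(1+a/2)/(1-a/2)$. An estimator with relative error $a/4$ distinguishes them, and thus needs $\Omega(2^{2^\ell})$ samples. Finally, $n=\Theta(B^\ell)$. ∎

### 6.3 Total Variation with $\lambda>\lambda_c$

In Theorem 2 the configurations on which the tree computes are rare. Loops can make them typical.

A *weak pseudorandom function in $\mathsf{NC}^1$* is a keyed family $F:\{\pm1\}^r\to\{\pm1\}$ with two properties. It is computed from the key and input by a uniform formula of depth $O(\log r)$. For a random key, uniform examples $(s,F(s))$ cannot be distinguished from randomly labeled examples in polynomial time. Such families exist under the decisional Diffie–Hellman assumption (Naor & Reingold, 2004).

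**Theorem 3.** *Let $b\tau>1$ and $\lambda>\lambda_c$, and suppose weak pseudorandom functions exist in $\mathsf{NC}^1$. For some $\epsilon_0>0$, no polynomial-time learner achieves total variation error $\epsilon_0$. This holds for leveled trees with $S_H=8$ and $|h_i|\le2\lambda+2\operatorname{artanh}\tau$, even if the tree and $K$ are given. If the functions resist quasi-polynomial time, then quasi-polynomial learners are excluded too.*

*Proof.* Decreasing $\tau$ and $\lambda$ slightly, we may take them rational. All constants in the construction can then be computed to polynomially many bits, and we omit the exponentially small rounding errors. Put $a=\tau a_\tau$ and use majority gates.

**The formula.** Write $F$ as a complete formula of three-input majority gates of depth $O(\log r)$. Its inputs are literals of $s$ and constants, and only the constants depend on the key. We may assume that every variable occurs. Replace each gate recursively by a block, with a fresh copy of its three subformulas for each triple. The result has polynomial size.

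A constant is a binary node with potential $1\pm a\sigma$. A negation is a sign change on an input edge. Each occurrence of $s_j$ is a copy of a stack $\mathcal T_\ell$, which we call a *reader* for $j$. Its base $\mathcal T_0$ is a complete Ising tree of height $k$ with correlation $\tau$, topped by one more such edge.

**The loops.** In a complete Ising tree of height $k'$ with correlation $\tau$, the sum of the leaves has variance $b^{k'}\chi_{k'}$, where

$$\chi_{k'}=1+\sum_{j=1}^{k'}(b-1)b^{j-1}\tau^{2j}\ \uparrow\ 1/\lambda_c. \tag{8}$$

Fix $k'$ with $\lambda\chi_{k'}>1$. Group $j$ consists of the leaves of $L$ separate Ising trees of this height, together with the $R_j$ leaves of the readers for $j$. It has $n_j=Lb^{k'}+R_j$ members. Set $K_{ii'}=\lambda/n_j$ for distinct $i,i'$ in group $j$, and zero elsewhere.

Edges with constant potential turn this forest into one leveled tree of polynomial size. Below each constant they lead to an independent dummy leaf.

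**Each group holds one random bit.** Let $\mathbb P_0$ be the model with everything above the readers removed. It does not depend on the key. Its groups are independent, and each is invariant under flipping all its leaves.

Represent the loops in group $j$ by an auxiliary variable $\phi$:

$$\exp\Big(\frac{\lambda}{2n_j}\big(\textstyle\sum_ix_i\big)^2\Big)\ \propto\ \displaystyle\int\exp\Big(-\frac{n_j\phi^2}{2\lambda}+\phi\textstyle\sum_ix_i\Big)\,d\phi .$$

Let $\psi$ be the cumulant generating function of the leaf sum of one of the $L$ trees. Up to an additive constant, the log-density of $\phi$ on $[-1,1]$ is

$$L\Big(\psi(\phi)-\frac{b^{k'}\phi^2}{2\lambda}\Big)+O(R_j).$$

The bracket is even, vanishes at $0$, and has positive second derivative there. So it is at least $3c$ on some interval and at most $c$ on some $[-\phi_0,\phi_0]$. For $L\ge CR_j$, the event $|\phi|\le\phi_0$ has probability at most $Ce^{-cL}$.

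Given $\phi$, each reader has distribution $\nu_\ell$. Suppose $\phi\ge\phi_0$. Under $\nu_0$, the signal of the Ising tree in $\mathcal T_0$ has mean $\Phi_\tau^k(\tanh\phi)\ge\Phi_\tau^k(\tanh\phi_0)$, and it never exceeds $\Phi_\tau^k(1)$. Both bounds tend to $a_\tau$. So $e_0\to0$ uniformly in $\phi\ge\phi_0$, and (7) applies for a large fixed $k$. The case $\phi\le-\phi_0$ is symmetric.

Let $s_j(x)$ be the sign of the first reader's signal, with ties broken by its first leaf. Under $\mathbb P_0$ the vector $s(x)$ is uniform. Every reader for $j$ has a signal $m$ with

$$\mathbb E_0\,|m-a\,s_j(x)|\le C\big(2^{-2^\ell}+e^{-cL}\big). \tag{9}$$

**The key enters only through $F$.** The full model is $\mathbb P\propto\mathbb P_0W$, where $W$ is the weight of the part above the readers. Give the root of the formula the potential $1+\sigma/2$. Then $W$ is $1+m_{\rm root}/2$ times the product of the factors $\Xi$ of the formula's blocks.

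The formula has logarithmic depth. So $\log W$, as a function of the readers' signals, has size and Lipschitz constant at most a polynomial $p(r)$ that does not depend on $\ell$ or $L$.

If every reader for $j$ has signal exactly $as_j$, then each block sees $y=\pm(1,\dots,1)$. Since $\Xi$ is even, $W$ is then a constant times $1+aF(s)/2$. Define

$$\mathbb P^*[x]\ \propto\ \mathbb P_0[x]\Big(1+\frac a2F(s(x))\Big).$$

By (9), the total variation distance between $\mathbb P$ and $\mathbb P^*$ is at most $\operatorname{poly}(r)\,e^{2p(r)}(2^{-2^\ell}+e^{-cL})$. Choose $2^\ell$, and then $L$, of large enough polynomial size. The distance is then at most $2^{-r}$, and $n=\operatorname{poly}(r)$.

**The reduction.** We can evaluate $\mathbb P_0$ up to normalization. We can sample each group by dynamic programming over leaf sums, and we can impose any value of $s(x)$ by flipping groups. Given an example $(s,F(s))$, accept it with probability $(1+aF(s)/2)/2$ and draw $x$ from $\mathbb P_0$ conditioned on $s(x)=s$. This samples $\mathbb P^*$. With $2^{o(r)}$ samples, the learner behaves as it would on $\mathbb P$, except with probability $o(1)$.

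Suppose the learner succeeds. Then

$$\mathbb E_0\,\big|\widehat{\mathbb P}/\mathbb P_0-\mathbb P^*/\mathbb P_0\big|\le2\epsilon_0+2^{1-r}.$$

Also $\mathbb P^*/\mathbb P_0\ge1/3$. For small $\epsilon_0$, Markov's inequality shows that the two ratios agree within a factor $1\pm a/20$ with $\mathbb P_0$-probability at least $0.99$.

Take two fresh inputs $s,s'$, draw corresponding $x,x'$, and compare $\widehat{\mathbb P}/\mathbb P_0$ at the two points. The unknown normalization cancels, and the comparison reveals whether $F(s)=F(s')$. Overall this prediction is correct with probability above $0.8$. With random labels it is correct with probability $1/2$, which contradicts pseudorandomness. ∎

### 6.4 Total Variation with $\lambda<\lambda_c$

The curve (1) arose above from a particular construction. The next theorem, proved in the appendix, shows that it is the true boundary.

**Theorem 4.** *Fix $b$, $\tau$, $S_H$ and $\lambda<\lambda_c$. Every model (3) on a leveled tree can be learned to total variation error $\epsilon$ in time $\exp(O(\log^C(n/\epsilon)))$. The algorithm does not need the tree, and its output is normalized and can be sampled.*

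## 7 Discussion

The results leave open the boundaries $b\tau=1$ and $\lambda=\lambda_c$. The second includes total variation learning with no loops above the Kesten–Stigum threshold. We do not claim that quasi-polynomial time is necessary in Theorem 4 when the tree is known. The exponents in both algorithms grow near their thresholds, and we have not optimized them.

The hard instances use singular tables and dense groups of weak loops. They do not rule out algorithms that rely on rank conditions or on sparse loops. Their hardness is computational, since the family has only $2^{\operatorname{poly}(n)}$ members and can therefore be learned from polynomially many samples.

## 8 Conclusion

For latent trees with positive tables and binary observations, the uniqueness threshold marks the limit of learning every probability to small relative error. Below it, a known tree tolerates loops of any bounded strength. Above it, for leveled trees and under the stated cryptographic assumption, learning in total variation tolerates loops up to strength $\lambda_c$. This tolerance vanishes at the Kesten–Stigum threshold.

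## Appendix: Proof of Theorem 4

We show that each conditional probability

$$f(x)=\mathbb P[X_{m+1}=1\mid X_1,\dots,X_m=x]$$

is close in $L^2(\mathbb P)$ to a polynomial of polylogarithmic degree.

Let $\mathbf e$ be the concatenated one-hot encodings of the states of all nodes. The joint distribution is proportional to $\exp(\frac12\mathbf e^\top\mathbf J\mathbf e+\mathbf h^\top\mathbf e)$, where $\mathbf J$ includes the loops and $\|\mathbf J\|\le C$.

### A.1 A Poincaré Inequality

**Lemma 5.** *There is $\kappa\ge1$ such that, for all fields $\mathbf h$ and all functions $F$,*

$$\operatorname{Var}F\le\kappa\sum_v\mathbb E\operatorname{Var}(F\mid\sigma_{-v}).$$

*By taking limits of fields, the same holds after conditioning on any set of nodes.*

*Proof.* We first bound influences with the recursion of Weitz (2006). Let $\Gamma_{vw}$ be the sum of $\prod_e\tau_e$ over self-avoiding paths from $v$ to $w$. A loop edge has $\tau_e=\tanh|K_{ij}|$. Let $M_v(a)$ be the total weight with $\sigma_v=a$, omitting the field at $v$. We claim that any change of the field at $w\ne v$ changes $\log M_v$ by a function of oscillation at most $C\Gamma_{vw}$.

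Use induction on the number of nodes. Switching the edges at $v$ from state $a'$ to state $a$ one at a time gives

$$\frac{M_v(a)}{M_v(a')}=\prod_{u\sim v}\frac{\mathbb E^{(u)}e^{J_{vu}(a,\sigma_u)}}{\mathbb E^{(u)}e^{J_{vu}(a',\sigma_u)}}.$$

Each $\mathbb E^{(u)}$ refers to the graph without $v$, with modified fields. If $u=w$, the logarithm of the factor changes by at most $\omega_{vw}\le C\tau_{vw}$. Otherwise the distribution of $\sigma_u$ is tilted by some $e^R$, with $\operatorname{osc}R$ bounded by induction. Differentiating along the tilts $e^{sR}$ and using (2), the logarithm changes by at most $\tau_{vu}\operatorname{osc}R$. Summing over $u$ proves the claim.

Conditioning on $\sigma_w$ is a limit of field changes, so $\|\operatorname{Cov}(\mathbf e)\|\le C\|\Gamma\|$.

Let $T_{vw}=\tau^{\operatorname{dist}(v,w)}$, with distance measured in the tree. The child-to-parent matrix $P$ has norm at most $\sqrt b$, and $T\le(I-\tau P)^{-1}(I-\tau P^\top)^{-1}$ entrywise. Since $\lambda_c>0$ forces $b\tau^2<1$, we get $\|T\|\le(1-\sqrt b\,\tau)^{-2}$. Because the tree is leveled, the leaf-to-leaf block of $T$ has row sums at most $1/\lambda_c$, by (8). Splitting paths at their loop edges gives

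$$\|\Gamma\|\le\|T\|+\frac{\lambda\|T\|^2}{1-\lambda/\lambda_c}.$$

Thus $\|\operatorname{Cov}(\mathbf e)\|\le C$ for all fields. The same bound holds with $\mathbf J$ scaled by any factor in $[0,1]$.

We finish by stochastic localization (Eldan et al., 2022; Chen & Eldan, 2022). Put $A=\mathbf J+\|\mathbf J\|I$ and observe $Y_t=tA^{1/2}\mathbf e+B_t$, with $B_t$ a Brownian motion. Since $|\mathbf e|$ is constant, the posterior has interaction $(1-t)\mathbf J$. The function $V(t)=\mathbb E\operatorname{Var}(F\mid Y_t)$ satisfies

$$V'(t)=-\mathbb E\,\big|A^{1/2}\operatorname{Cov}(\mathbf e,F\mid Y_t)\big|^2\ge-CV(t).$$

So $\operatorname{Var}F\le e^CV(1)$. At $t=1$ the posterior is a product. The Efron–Stein inequality gives

$$V(1)\le\sum_v\mathbb E\operatorname{Var}(F\mid\sigma_{-v},Y_1)\le\sum_v\mathbb E\operatorname{Var}(F\mid\sigma_{-v}).\qquad∎$$

### A.2 Derivatives

Let $\partial_if$ be half the difference between the values of $f$ at $x_i=1$ and $x_i=-1$, and let $\partial_S=\prod_{i\in S}\partial_i$.

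**Lemma 6.** *For all $x$ and $d$, $\ \sum_{|S|=d}(\partial_Sf(x))^2\le C^d\,d!$.*

*Proof.* Condition on $x$, and let $\mathbf e$ now encode the remaining nodes. Identify a set $U\subseteq[m]$ with its indicator vector. Flipping the coordinates in $U$ tilts the distribution by $\exp(U^\top W\mathbf e)$, for a matrix with $\|W\|\le C$.

Put $Y=W(\mathbf e+\xi)$, with $\xi$ an independent standard Gaussian. Let $\mathbb E_t$ be expectation under the tilt by $e^{t\cdot Y}$, and let $M(t)=\mathbb Ee^{t\cdot Y}$. Then $f(x^{\oplus U})=\mathbb E_U1\{X_{m+1}=1\}$.

Every tilt satisfies

$$\operatorname{Var}_tG(Y)\le\rho\,\mathbb E_t|\nabla G(Y)|^2 \tag{10}$$

for a constant $\rho$. To see this, note that a tilt only changes the fields and the mean of $\xi$. Put $H(y)=G(Wy)$. Apply the Gaussian Poincaré inequality to $\xi$, and Lemma 5 to $\mathbb E_\xi H(\mathbf e+\xi)$. Changing one state $\sigma_v$ moves $\mathbf e$ by distance $\sqrt2$ within the coordinates of $v$. Along this segment, the Gaussian density ratio has second moment at most $e^2$. By Cauchy–Schwarz, the squared change in $\mathbb E_\xi H$ is at most $2e^2\,\mathbb E_\xi|\nabla_vH(\mathbf e+\xi)|^2$. This proves (10). In particular, $\nabla^2\log M\preceq\rho I$.

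Let $L_U=e^{U\cdot Y}/M(U)$. For a unit vector $(a_S)_{|S|=d}$, define

$$G_U=\sum_{S\supseteq U}a_S\sum_{U\subseteq V\subseteq S}(-1)^{|S\setminus V|}L_V .$$

Let $Q_d$ be the supremum of $\mathbb EG_\emptyset^2$ over unit vectors and over all tilts taken as the base distribution, so $Q_0=1$. By duality, for every random variable $\varphi$ and every $t$,

$$\sum_{|S|=d}\Big(\sum_{V\subseteq S}(-1)^{|S\setminus V|}\mathbb E_{t+V}\varphi\Big)^2\le Q_d\,\mathbb E_t\varphi^2. \tag{11}$$

It suffices to prove $Q_d\le C^dd!$.

The derivative of $G_U/L_U$ in $Y_i$ is $G_{U\cup i}/L_U$ for $i\notin U$, and zero otherwise. Apply (10) to $G_U/L_U$ under the tilt $2U$, whose density is proportional to $L_U^2$. Since $\mathbb EL_U^2\ge1$, this gives

$$\mathbb EG_U^2\le\rho\sum_{i\notin U}\mathbb EG_{U\cup i}^2+(\mathbb E\,L_UG_U)^2 .$$

For $U=\emptyset$ and $d\ge1$ the last term vanishes. For $|U|=k\ge1$, use (11) at order $d-k$ with $t=U$ and $\varphi=L_U$. We have $\mathbb E_UL_U^2=M(3U)/M(U)^3\le e^{3\rho k}$. So the last term is at most $e^{3\rho k}Q_{d-k}\sum_{S\supseteq U}a_S^2$. Iterating,

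$$Q_d\le\sum_{k=1}^d\rho^kk!\binom dk e^{3\rho k}Q_{d-k}.$$

By induction, $Q_d\le(2\rho e^{3\rho})^d\,d!$. ∎

### A.3 Erasing Coordinates

The next lemma rests on the comparison of up and down walks of Kaufman & Oppenheim (2020) and Alev & Lau (2020). Chandrasekaran et al. (2026) derive low-degree approximations from related decay estimates. For a function $g$ of $X_1,\dots,X_m$, write $g_R=\mathbb E[g\mid X_R]$. Let $u_j$ be the average of $\|g_R\|_2^2$ over sets of size $j$. It is nondecreasing in $j$.

**Lemma 7.** *Let $g$ be orthogonal to all polynomials of degree at most $D<m$. If $2\kappa\le k\le m/3$, then*

$$u_{m-2k}\le\exp\big(-2D(k/2m)^\kappa\big)\,\|g\|_2^2 .$$

*Proof.* For $|T|=j+1$, let $\bar g_T$ be the average of $g_{T\setminus i}$ over $i\in T$. Then $u_j=\mathbb E_T\langle g_T,\bar g_T\rangle$, so $u_j^2\le u_{j+1}\,\mathbb E_T\|\bar g_T\|_2^2$.

For $|R|=j-1$ and $i\notin R$, put $\varphi_i=g_{R\cup i}-g_R$. Lemma 5, conditioned on $X_R$, gives $\|\sum_i\varphi_i\|_2^2\le\kappa\sum_i\|\varphi_i\|_2^2$. Averaging over $R$ and distinct $i,i'\notin R$,

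$$\mathbb E\langle g_{R\cup i},g_{R\cup i'}\rangle\le u_{j-1}+\frac{\kappa-1}{m-j}(u_j-u_{j-1}).$$

Expanding $\|\bar g_T\|_2^2$ now gives

$$u_j^2\le u_{j+1}\Big[u_j-\frac j{j+1}\Big(1-\frac{\kappa-1}{m-j}\Big)(u_j-u_{j-1})\Big].$$

Put $s_j=1-u_j/u_{j+1}$, with $s_j=1$ when $u_j=0$. Then $s_j=1$ for $j\le D$. For $j\le m-k$, the last inequality yields

$$(j+1)s_j\ge\Big(1-\frac{\kappa-1}{m-j}\Big)\,j\,s_{j-1}.$$

Moreover,

$$\prod_{l=k}^{m-1}\Big(1-\frac{\kappa-1}{l}\Big)\ge\Big(\frac{k-\kappa}{m}\Big)^{\kappa-1}\ge\Big(\frac k{2m}\Big)^{\kappa-1}.$$

Hence $s_j\ge(D/m)(k/2m)^{\kappa-1}$ for all $j\le m-k$. Multiply the factors $1-s_j$ over $m-2k\le j<m-k$. ∎

### A.4 Polynomial Approximation and Regression

Fix $d\ge1$ and put $k=\lfloor m/(C_1d^2)\rfloor$, for a large constant $C_1$. If $k<\max(d,2\kappa)$, then $f$ already has degree at most $m=O(d^3)$. Otherwise, choose a uniformly random set $A\subseteq[m]$ of size $3k$.

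Define

$$p_A=\sum_{S\subseteq A,\ |S|<d}c_S(x_{A^c})\,x^S$$

by requiring $\mathbb E[\partial_S(f-p_A)\mid X_{A^c}]=0$ for all these $S$. The system is triangular. Since $|\partial_Sf|\le1$, downward induction on $|S|$ gives $|c_S|\le(2m)^{d-|S|}$.

Conditioned on $X_{A^c}$, Lemma 5 gives $\operatorname{Var}F\le\kappa\sum_{i\in A}\mathbb E(\partial_iF)^2$ for functions of $X_A$. Apply this $d$ times, starting from $f-p_A$. Then average over $A$ and use Lemma 6:

$$\mathbb E_A\|f-p_A\|_2^2\le\kappa^dd!\,(3k/m)^d\sum_{|S|=d}\|\partial_Sf\|_2^2\le(Cd^2k/m)^d\le4^{-d}.$$

Let $g$ be $f$ minus its projection onto polynomials of degree at most $D$. We may assume $D<m$. Each term of $p_A$ is a function of $X_{A^c\cup S}$. For fixed $|S|$, the set $A^c\cup S$ is uniformly distributed and has size at most $m-2k$. There are at most $(2m)^d$ terms. By Lemma 7,

$$\|g\|_2^2=\mathbb E_A\big[\langle g,f-p_A\rangle+\langle g,p_A\rangle\big]\le\Big(2^{-d}+(2m)^{2d}e^{-D(k/2m)^\kappa}\Big)\|g\|_2 .$$

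Since $m/k=O(d^2)$, some $D=O(d^{2\kappa+1}\log n)$ gives $\|g\|_2\le2^{1-d}$.

The algorithm fits each $f$ by least squares over the $q\le(n+1)^D$ monomials of degree at most $D$, and clips the fit to $[0,1]$. With $N$ samples of a bounded response, the expected squared error of clipped least squares is at most $Cq(1+\log N)/N$ plus eight times the squared approximation error (Györfi et al., 2002, Theorem 11.3).

Let $\widehat{\mathbb P}$ be the product of the fitted conditionals. Coupling the coordinates one at a time bounds the total variation error by the sum of the $L^1(\mathbb P)$ errors of the fits. Take $d=O(\log(n/\epsilon))$ and $N=\operatorname{poly}(q,n/\epsilon)$, and apply Markov's inequality. This proves Theorem 4. ∎
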